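# Optimal Convergence Rates for Kernel-Based Solvers of Nonlinear PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernel solver of Xu et al. (2025), which represents the solution of a nonlinear partial differential equation (PDE) by a plain kernel interpolant. For prescribed collocation points, we prove a strictly larger convergence exponent than the known one. Our main theorem concerns selected points. For every sufficiently smooth kernel, the solver then attains every algebraic order above $1/2$ that any deterministic method can attain for the worst-case residual. The coefficients of the PDE need only be bounded and measurable, and its nonlinearity twice continuously differentiable. For an equation of order $m$ in dimension $d$ and a product Matérn kernel of order $\nu$, the error with $M$ points is $O(M^{-(\nu-m)})$, whereas fill-distance estimates give at best $O(M^{-(\nu-m)/d})$. For the squared exponential kernel, the error is $O(\exp(-cM^{1/d}\log M))$. Lower bounds show that these orders cannot be improved.

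## 1. Introduction

Kernel methods offer a mesh-free way to solve PDEs with error guarantees. Chen et al. (2021) treated nonlinear equations by minimizing a reproducing kernel Hilbert space (RKHS) norm under collocation constraints, and Batlle et al. (2025) derived rates for that method. Recently, Xu et al. (2025) simplified the model by using only undifferentiated kernels as basis functions. Their main result bounds the error by $Ch^{\min(k,t,\tau)}$. Here $h$ is the fill distance, $k$ and $t$ measure the smoothness of the residuals, and $\tau$ is the surplus smoothness of the kernel.

This estimate has three drawbacks. The available smoothness is split between $k$ and $\tau$, which costs at least half of the order. The rate saturates when the operator has limited smoothness. Finally, since $h\gtrsim M^{-1/d}$, the estimate cannot reflect the approximation power of the product kernels for which the solver was designed. The bound of Batlle et al. shares the last two drawbacks.

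We address all three, keeping the model and the loss unchanged. Our contributions are as follows.

- **Prescribed points.** We raise the exponent of Xu et al. strictly and drop their condition on Voronoi cells. The argument also improves the exponent of Batlle et al.
- **Selected points.** For a general kernel, we construct points on which the error is governed by the singular values of the linearized equation. To reach accuracy $\delta$, the construction solves one nonconvex problem of fixed size and $O(\log\log(1/\delta))$ convex ones.
- **Optimality.** The same singular values bound the worst-case residual of every deterministic method from below, even if the method may query arbitrary continuous linear functionals of the true solution.
- **Product kernels.** For product Matérn kernels, the rate has no dimension in the exponent and no logarithmic factor. For smooth quasilinear equations, the points can be fixed in advance.

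## 2. Background

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and consider

$$\mathcal P(u)=f\ \text{ in }\Omega,\qquad \mathcal B(u)=g\ \text{ on }\partial\Omega. \tag{1}$$

The differential operator $\mathcal P$ has order at most $m\ge1$, and $\mathcal B$ has order at most $m-1$. Write $Ju=(D^\alpha u)_{|\alpha|\le m}$, a vector with $Q=\binom{m+d}{d}$ entries, and $J'u=(D^\alpha u)_{|\alpha|<m}$. We combine the two equations as

$$\mathcal R(u)(x):=F(x,Ju(x))=y(x),\qquad x\in\overline\Omega,$$

where $F$ depends only on $x$ and $J'u$ when $x\in\partial\Omega$.

Let $\mu$ be the average of the normalized volume and surface measures. We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and $\|\cdot\|_\infty$ for the supremum over $\overline\Omega$. Let $\mathcal U$ be the RKHS of a kernel $\kappa$ on $\overline\Omega$, and let $B_r$ be its closed ball of radius $r$. The true solution $u^*$ lies in $B_r$.

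A collocation set $\mathcal M$ consists of $M_\Omega$ interior points and $M_\partial$ boundary points. Put

$$V_{\mathcal M}=\operatorname{span}\{\kappa(\cdot,x):x\in\mathcal M\},\qquad \|\xi\|_{\mathcal M}^2=\frac1{M_\Omega}\sum_{x\in\mathcal M\cap\Omega}\xi(x)^2+\frac1{M_\partial}\sum_{x\in\mathcal M\cap\partial\Omega}\xi(x)^2,$$

where an empty average is zero. The solver of Xu et al. computes a minimizer $u^\dagger$ of

$$\min_{u\in V_{\mathcal M}}\|u\|_{\mathcal U}\quad\text{subject to}\quad\|\mathcal R(u)-y\|_{\mathcal M}^2\le\epsilon. \tag{2}$$

Its soft version, with both regularization strengths set to $1/\epsilon$, is

$$\min_{u\in V_{\mathcal M}}\ \|u\|_{\mathcal U}^2+\epsilon^{-1}\|\mathcal R(u)-y\|_{\mathcal M}^2. \tag{3}$$

The orthogonal projection $\Pi u^*$ of $u^*$ onto $V_{\mathcal M}$ interpolates $u^*$ on $\mathcal M$. Both $\Pi u^*$ and $u^*-\Pi u^*$ lie in $B_r$.

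## 3. Our Framework

The set $\mathcal M$ must detect large residuals, and it must also generate a space that approximates $u^*$ together with its derivatives. We use one construction for each purpose.

**Selection rule.** Let $\mathcal H$ be a separable Hilbert space. Let $A:\mathcal H\to L^2(\mu)$ have the form $(Ae)(x)=\langle\varphi(x),e\rangle$, with $\varphi$ bounded and measurable. Then $T=A^*A=\int\varphi\otimes\varphi\,d\mu$ has finite trace. Take $\delta>0$ and a positive integer $n\ge\operatorname{tr}[T(T+\delta^2I)^{-1}]$.

Start from $G=n(T+\delta^2I)$ and repeat the following step $6n$ times. Set $W=(G-T/3)^{-1}$, choose a new point $x$ with

$$\langle\varphi(x),WTW\varphi(x)\rangle\ \ge\ \tfrac13\operatorname{tr}[(TW)^2]\,\bigl(1+\langle\varphi(x),W\varphi(x)\rangle\bigr), \tag{4}$$

and replace $G$ by $G-T/3+\varphi(x)\otimes\varphi(x)$. This is a one-sided form of the barrier method of Batson et al. (2012), close to that of Chkifa et al. (2026).

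**Stencils.** Fix a noninteger $b>m$ such that functions in $\mathcal U$ extend boundedly to the Hölder space $C^b(\mathbb R^d)$. Such a $b$ exists in each setting below. Since $\Omega$ is Lipschitz, there is an open cone $\mathcal C$ in the unit ball, with vertex $0$, such that each $x\in\overline\Omega$ admits an orthogonal matrix $O_x$ with $x+O_x\mathcal C\subset\Omega$.

Fix a finite set $S\subset\mathcal C$ that is unisolvent for polynomials of degree $\lfloor b\rfloor$. To *complete a set at level* $\delta\le1$, we add the stencil $x+\delta^{1/(b-m)}O_xS$ for each of its points $x$. This multiplies the number of points by at most $1+|S|$.

**Nonlinear equations.** The linearization of $\mathcal R$ at $u$ is

$$A_u:\mathcal U\to L^2(\mu),\qquad (A_ue)(x)=\nabla_zF(x,Ju(x))\cdot Je(x).$$

Let $w_j(r)$ be the supremum over $u\in B_r$ of the $j$-th singular value of $A_u$. Define the effective dimension

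$$N(\delta)=1+\Bigl\lfloor\sum_{j\ge1}\frac{w_j(r)^2}{w_j(r)^2+\delta^2}\Bigr\rfloor.$$

Let $a_j$ be the singular values of the embedding $\mathcal U\to H^m(\Omega)$. The trace theorem gives $\|A_ue\|_\mu\le C(r)\|e\|_{H^m}$. The embedding is Hilbert–Schmidt because the functionals $e\mapsto D^\alpha e(x)$, $|\alpha|\le m$, are uniformly bounded on $\mathcal U$. Hence

$$w_j(r)\le C(r)a_j,\qquad \sum_ja_j^2<\infty. \tag{5}$$

The procedure uses numbers $q>1$ and $\delta_*\in(0,1)$, and finite sets $\mathcal X_0$ and $\mathcal M_0$. They are fixed in Appendix B and depend neither on $u^*\in B_r$ nor on the target accuracy $\delta\le\delta_*^q$. Let $L$ be the largest integer with $\delta^{q^{-L}}\le\delta_*$, and put $\delta_j=\delta^{q^{j-L}}$.

1. Let $u_0$ minimize $\max_{\mathcal M_0}|\mathcal R(u)-y|$ over $V_{\mathcal M_0}\cap B_r$.
2. For $j=1,\dots,L$, run the selection rule with $A_{u_{j-1}}$, $\delta_j$ and $n=N(\delta_j)$. Add $\mathcal X_0$ and complete at level $\delta_j$ to obtain $\mathcal M_j$. Then take the Gauss–Newton step
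$$u_j\in\operatorname*{argmin}_{u\in V_{\mathcal M_j}\cap B_r}\|\mathcal R(u_{j-1})+A_{u_{j-1}}(u-u_{j-1})-y\|_{\mathcal M_j}. \tag{6}$$
3. Return $\mathcal M_L$ and $u_L$.

## 4. Convergence Analysis

Our results share one stability condition and differ in the regularity they require.

**Assumption 4.1.** We refer to the following conditions separately.

- *(A1) (Stability.)* There is a real $l\le m$ such that, for every $r>0$ and all $u,v\in B_r$,
$$\|u-v\|_{H^l(\Omega)}\le C(r)\|\mathcal R(u)-\mathcal R(v)\|_\mu.$$
- *(A2) (Smooth residuals.)* The boundary is smooth, and $F$ is continuous on $\Omega\times\mathbb R^Q$ and on $\partial\Omega\times\mathbb R^Q$. There are integers $k>d/2$ and $t>(d-1)/2$ and a real $s>m+d/2$ such that, on each bounded subset of $H^s(\Omega)$,
$$\|\mathcal P(u)-\mathcal P(v)\|_{H^k(\Omega)}+\|\mathcal B(u)-\mathcal B(v)\|_{H^t(\partial\Omega)}\le C\|u-v\|_{H^s(\Omega)}.$$
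Moreover, $\mathcal U\hookrightarrow H^{s+\tau}(\Omega)$ for some $\tau\ge0$.
- *(A3) (Smooth kernel.)* The function $F(x,z)$ is Borel measurable and $C^2$ in $z$. It is bounded, together with its first two $z$-derivatives, on bounded sets. Moreover, $\mathcal U\hookrightarrow H^\sigma(\Omega)$ for some $\sigma>2m+d-l$.

Conditions (A1) and (A2) correspond to Assumption 4.1 of Xu et al. We have made explicit the orders of the operators, the continuity of $F$, and the inequality $s>m+d/2$, which give the residuals a pointwise meaning.

We measure the error by

$$E(u)=\|u-u^*\|_{H^l(\Omega)}+\|\mathcal R(u)-y\|_\mu.$$

Constants may depend on $\Omega,F,\kappa,r$ and the constants named in a statement. They are uniform over $u^*\in B_r$.

**Theorem 4.2 (Prescribed points).** *Assume (A1) and (A2). Let $h$ be the larger of the fill distance of $\mathcal M\cap\Omega$ in $\Omega$ and the geodesic fill distance of $\mathcal M\cap\partial\Omega$ in $\partial\Omega$. Suppose that $M_\Omega h^d+M_\partial h^{d-1}\le C_1$. Put $\omega=\tau+s-m$ if both sets are $h/C_1$-separated, and $\omega=\tau+s-m-d/2$ otherwise.*

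*If $C_0$ is large enough, $h$ is small enough and $\epsilon=C_0h^{2\omega}$, then (2) has a minimizer, and every minimizer satisfies*

$$E(u^\dagger)\le Ch^{\rho},\qquad \rho=\min\Bigl\{\omega,\ \min(k,t)\Bigl(1+\frac{\tau}{s-l}\Bigr)\Bigr\}.$$

For $\tau>0$, the first entry exceeds $\tau$ and the second exceeds $\min(k,t)$. Thus $\rho$ is strictly larger than the exponent in Lemma 4.2 of Xu et al. The bound on $M_\partial$ is implicit in the boundary step of their proof. For the method of Chen et al., the same argument raises the exponent $\min(k,t)$ of Batlle et al. to the second entry.

Our main theorem dispenses with $k$, $t$ and the fill distance.

**Theorem 4.3 (Selected points).** *Assume (A1) and (A3), and let $C_0$ be large enough. For all sufficiently small $\delta$, the set $\mathcal M=\mathcal M_L$ has at most $CN(\delta)$ points. Problem (2) with $\epsilon=C_0\delta^2$ has a minimizer, and every minimizer satisfies*

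$$E(u^\dagger)\le C\delta.$$

*Also $E(u_L)\le C\delta$. With a sufficiently large total budget of $M$ points, counted over all stages, both errors are at most*

- *$CM^{-\gamma}$, if $w_j(r)=O(j^{-\gamma})$ for some $\gamma>1/2$;*
- *$C\exp(-c'M^{1/d}\log M)$ for some $c'>0$, if $w_j(r)=O(\exp(-cj^{1/d}\log j))$ for some $c>0$.*

By (5), it suffices to check the decay for $a_j$. In that case the solver converges at the order of the best linear approximation of $\mathcal U$ in $H^m$, although it sees only point values of $f$ and $g$.

**Theorem 4.4 (Optimality).** *Assume (A1) and (A3). Consider a deterministic method that makes at most $M$ adaptively chosen queries and returns $\hat u$. Each query is a point value of $y$ or a continuous linear functional of $u^*$. Then*

$$\sup_{u^*\in B_{r+1}}\|\mathcal R(\hat u)-y\|_\mu\ \ge\ c\,w_{QM+1}(r).$$

*Consequently, if any such methods have worst-case residual $O(M^{-\gamma})$ on $B_{r+1}$ with $\gamma>1/2$, then the solver of Theorem 4.3 has $E(u^\dagger)=O(M^{-\gamma})$ on $B_r$.*

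A *product Matérn kernel of order* $\nu\in\mathbb N$ is a product of univariate Matérn kernels, each with RKHS $H^\nu(\mathbb R)$. We call (1) *smooth quasilinear* if

$$\mathcal P(u)=\sum_{|\alpha|=m}c_\alpha(x,J'u)D^\alpha u+c_0(x,J'u),\qquad \mathcal B(u)=\mathbf 1_\Gamma(x)\,c_\partial(x,J'u).$$

Here the coefficients are $C^\infty$ on the whole space, and the Borel set $\Gamma\subset\partial\Omega$ carries the boundary or initial conditions. In this case we need neither the stages nor a smoothness condition that grows with $d$.

**Theorem 4.5 (Points fixed in advance).** *Let $\kappa$ be a product Matérn kernel of order $\nu\ge m+1$. For every large $M$, there is a set of at most $M$ points, depending only on $\Omega,\Gamma,m,\kappa$, with the following property. For every smooth quasilinear equation satisfying (A1) and every large enough $C_0$, problem (2) with $\epsilon=C_0M^{-2(\nu-m)}$ has a minimizer, and every minimizer satisfies*

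$$E(u^\dagger)\le CM^{-(\nu-m)}.$$

*The bound on the residual holds without (A1).*

**Proposition 4.6.** *Theorems 4.2, 4.3 and 4.5 also hold for every minimizer of (3), with the same $\epsilon$.*

This gives explicit regularization strengths and does not rely on Lagrangian duality for the nonconvex problem (2). The proofs are in Appendices A–E.

## 5. Related Work

The closest results for nonlinear equations are the fill-distance estimates of Batlle et al. (2025) and Xu et al. (2025). Theorem 4.2 follows their scheme of stability and sampling inequalities, and adds a standard interpolation argument. We take from Xu et al. the use of $\Pi u^*$ to prove feasibility. Cheung et al. (2018) obtain optimal Sobolev rates for oversampled least-squares collocation of linear elliptic equations.

Greedy collocation has known rates for linear problems (Wenzel et al., 2022; Haasdonk et al., 2025), including exponential rates for Gaussian kernels. For nonlinear problems, Bacchetta et al. (2026) prove convergence of a residual-greedy rule, without rates. We know of no earlier optimal rate for nonlinear collocation with a general kernel.

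For linear recovery in $L^2$, the power of function values was established by Krieg and Ullrich (2021) and Dolbeault et al. (2023). Chkifa et al. (2026) gave a constructive proof. Lemma B.1 is a variant of these results, and we claim no novelty for it. Our contribution is the passage to nonlinear residuals, under a stability estimate that loses derivatives, with the same points serving as centers and as test points.

Christoffel sampling has been used for collocation (Adcock et al., 2023; Linghu and Wang, 2026) and for successive linearizations of a model (Gruhlke et al., 2024). Offsetting a loss of derivatives by a quadratic remainder is the idea of Nash–Moser iteration (Moser, 1966).

Rates without logarithms for mixed smoothness, measured in isotropic norms, are known for function approximation (Byrenheid et al., 2016; Griebel and Harbrecht, 2025). So are rates for Gaussian kernels (Karvonen and Suzuki, 2022). Our lower bounds use the fooling-function method of information-based complexity; see Dahlke et al. (2006) for linear elliptic problems.

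## 6. Benchmark Examples

**Corollary 6.1.** *Assume (A1) and (A3), and let $\nu$ be an integer. With a total of $M$ points, the solver of Theorem 4.3 has error at most*

1. *$CM^{-(\nu-m)/d}$ for a Matérn kernel with $\mathcal U=H^\nu(\Omega)$;*
2. *$CM^{-(\nu-m)}$ for a product Matérn kernel of order $\nu$;*
3. *$C\exp(-cM^{1/d}\log M)$ for the squared exponential (SE) kernel.*

*These orders are sharp for the worst-case $L^2$ error of the solution, among deterministic methods that use $M$ adaptively chosen values of $y$. In cases 1 and 2, the lower bound holds for the Poisson–Dirichlet problem on any smooth domain. In case 3, it holds for every equation, up to the value of $c$.*

**Nonlinear elliptic PDE.** Let $\Omega$ be smooth or convex. Take $\mathcal P(u)=-\Delta u+c(x)u^3$ and $\mathcal B(u)=u$, where $c\ge0$ is bounded and Borel measurable.

To verify (A1), put $e=u-v$ and $\tilde c=c(u^2+uv+v^2)$, so that $0\le\tilde c\le C(r)$. The solution $\psi\in H^1_0$ of $-\Delta\psi+\tilde c\psi=e$ satisfies $\|\psi\|_{H^2}\le C(r)\|e\|_{L^2}$. Green's formula gives

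$$\|e\|_{L^2}^2=\int_\Omega(\mathcal P(u)-\mathcal P(v))\psi-\int_{\partial\Omega}e\,\partial_n\psi,$$

so (A1) holds with $l=0$. For $c=1$, a smooth domain and $\nu>2+d/2$, Table 1 compares our bounds with the best that the earlier theorems can give.

*Table 1. Bounds on the $L^2$ error with $M$ collocation points.*

| Kernel | Xu et al. | Batlle et al. | This paper |
|---|---|---|---|
| Matérn | $M^{-(\nu-2)/(2d)}$ | $M^{-(\nu-2)/d}$ | $M^{-(\nu-2)/d}$ (Theorem 4.2) |
| Product Matérn | $M^{-(\nu-2)/(2d)}$ | $M^{-(\nu-2)/d}$ | $M^{-(\nu-2)}$ (Theorem 4.5) |
| SE | any algebraic order | any algebraic order | $\exp(-cM^{1/d}\log M)$ (Theorem 4.3) |

If the coefficient $c(x)$ has a jump, (A2) fails and neither earlier theorem applies. Corollary 6.1 remains valid.

**Burgers', Eikonal and Allen–Cahn equations.** The other benchmarks of Xu et al. are smooth quasilinear with $m=2$. Theorem 4.5 bounds their residuals by $CM^{-(\nu-2)}$ for every $\nu\ge3$, provided that $u^*\in\mathcal U$. Under (A1), it bounds the solution error as well.

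## 7. Conclusion

On well-chosen points, a plain kernel interpolant with an unweighted loss achieves the optimal algebraic order for the residual of a nonlinear PDE. The smoothness of the coefficients plays no role in this result, and product Matérn kernels remove the dimension from the exponent. A fast implementation on such points remains open.

# Appendix

We call $u$ *admissible* if $u\in B_{r+1}$ and $\|\mathcal R(u)-y\|_{\mathcal M}\le(r+1)\sqrt\epsilon$. For each upper bound, we prove

$$\|\mathcal R(\Pi u^*)-y\|_{\mathcal M}^2\le\epsilon \tag{7}$$

and then estimate $E(u)$ for all admissible $u$. This suffices. By (7), the feasible set of (2) is a nonempty closed subset of a finite-dimensional space. Thus minimizers exist, lie in $B_r$, and are admissible.

A bounded Lipschitz domain has a single extension operator that is bounded from $H^a(\Omega)$ to $H^a(\mathbb R^d)$ for all real $a$ (Rychkov, 1999). Hölder's inequality for the Fourier transform therefore gives

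$$\|e\|_{H^a}\le C\|e\|_{H^l}^{\frac{\sigma-a}{\sigma-l}}\|e\|_{H^\sigma}^{\frac{a-l}{\sigma-l}},\qquad l<a\le\sigma. \tag{8}$$

## A. Proof of Theorem 4.2

We use the following cases of Theorem 4.1 of Arcangéli et al. (2007). Let $O\subset\mathbb R^n$ be a bounded Lipschitz domain and let $a>n/2$. Let a finite set $X$ have fill distance at most $h$ in $O$, with $h$ small. Then

$$\|v\|_{L^2(O)}^2\le C\Bigl(h^{2a}\|v\|_{H^a(O)}^2+h^n\sum_{x\in X}v(x)^2\Bigr). \tag{9}$$

If $v$ vanishes on $X$ and $j$ is an integer with $0\le j<a-n/2$, then

$$\|v\|_{H^j(O)}+h^{n/2}\|v\|_{W^{j,\infty}(O)}\le Ch^{a-j}\|v\|_{H^a(O)}. \tag{10}$$

**Step 1. Feasibility.** Put $\sigma=s+\tau$ and $v=\Pi u^*-u^*$. Fix $x\in\Omega$, and let $\pi_1,\pi_2$ be the Taylor polynomials of degree $m$ of $\Pi u^*$ and $u^*$ at $x$. They are bounded in $H^s$ uniformly in $x$. Since $\mathcal P$ is local and $k>d/2$, condition (A2) gives

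$$|\mathcal R(\Pi u^*)(x)-y(x)|\le C\|\mathcal P(\pi_1)-\mathcal P(\pi_2)\|_{H^k}\le C\|\pi_1-\pi_2\|_{H^s}\le C|Jv(x)|.$$

On the boundary, polynomials of degree $m-1$ give the bound $C|J'v(x)|$ in the same way. By (10), $\|Jv\|_\infty\le Ch^{\sigma-m-d/2}$. This proves (7) in the general case.

For separated points we do better. Sobolev embedding on disjoint balls shows that $\sum_{x\in Y}\phi(x)^2\le C\|\phi\|_{H^a(\mathbb R^d)}^2$ if $a>d/2$ and $Y$ is $1/C_1$-separated. Let $|\alpha|=j\le m$ and $a=\sigma-j$. Apply this inequality to the extension of $D^\alpha v$, rescaled by $h$. For each of the two separated sets $X$, we obtain from (10)

$$h^d\sum_{x\in X}|D^\alpha v(x)|^2\le C\bigl(\|v\|_{H^j}^2+h^{2(\sigma-j)}\|v\|_{H^\sigma}^2\bigr)\le Ch^{2(\sigma-j)}.$$

Covering gives $M_\Omega\ge ch^{-d}$ and $M_\partial\ge ch^{1-d}$. Hence the interior average in (7) is $O(h^{2(\sigma-m)})$. The boundary average involves only $j\le m-1$, so it is $O(h^{2(\sigma-m)+1})$. This proves (7).

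**Step 2. Error bound.** Let $u$ be admissible, and put $e=u-u^*$ and $\xi=\mathcal R(u)-y$. Apply (9) in $\Omega$ and in finitely many coordinate balls that cover $\partial\Omega$. In each ball, the boundary points have fill distance $O(h)$. The bounds on $M_\Omega$ and $M_\partial$, together with (A2), yield

$$\|\xi\|_\mu\le C\bigl(h^{\min(k,t)}\|e\|_{H^s}+\sqrt\epsilon\bigr).$$

Put $\theta=\tau/(\sigma-l)<1$. Since $e$ is bounded in $H^\sigma$, (8) and (A1) give $\|e\|_{H^s}\le C\|\xi\|_\mu^\theta$. Therefore either $\|\xi\|_\mu\le C\sqrt\epsilon$ or $\|\xi\|_\mu^{1-\theta}\le Ch^{\min(k,t)}$. As $1/(1-\theta)=1+\tau/(s-l)$, the theorem follows from (A1).

This step does not require $u\in V_{\mathcal M}$. It thus applies with $\epsilon=0$ to the minimizer of Chen et al. ∎

## B. Proof of Theorem 4.3

**Lemma B.1.** *The selection rule can always be carried out. It produces a set $\mathcal X$ of $6n$ distinct points such that*

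$$\|Ae\|_\mu^2\le\delta^2\|e\|_{\mathcal H}^2+\frac1n\sum_{x\in\mathcal X}(Ae)(x)^2\qquad\text{for all }e\in\mathcal H.$$

*Proof.* We show by induction that $G$ is positive, has a bounded inverse, and satisfies $\operatorname{tr}(TG^{-1})\le1$. This holds initially by the choice of $n$.

Let $\lambda_i\ge0$ be the eigenvalues of $G^{-1/2}TG^{-1/2}$, so that $\sum\lambda_i\le1$. Then $G-T/3\succeq\frac23G$, so $W$ exists. With $\lambda_i'=\lambda_i/(1-\lambda_i/3)$, we have

$$\operatorname{tr}(TW)=\sum\lambda_i'\le\tfrac32,\qquad \Psi:=\operatorname{tr}[(TW)^2]=\sum(\lambda_i')^2,$$

$$\operatorname{tr}(TW)-\operatorname{tr}(TG^{-1})=\tfrac13\sum\lambda_i\lambda_i'\le\Psi/3.$$

The left side of (4) has $\mu$-integral $\Psi$, and the right side has integral at most $5\Psi/6$. Thus (4) holds on a set of positive measure. This set contains a new point because $\mu$ has no atoms.

By the Sherman–Morrison formula, the updated operator $G_+$ satisfies

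$$\operatorname{tr}(TG_+^{-1})=\operatorname{tr}(TW)-\frac{\langle\varphi(x),WTW\varphi(x)\rangle}{1+\langle\varphi(x),W\varphi(x)\rangle}\le\operatorname{tr}(TW)-\frac\Psi3\le1.$$

This closes the induction. After $6n$ steps, $G=n\delta^2I-nT+\sum_{x\in\mathcal X}\varphi(x)\otimes\varphi(x)$ is positive, which is the claim. ∎

**Lemma B.2.** *If $\mathcal M$ is the completion of a finite set at level $\delta$, then $\max_{\mathcal M}|J(u^*-\Pi u^*)|\le C\delta$.*

*Proof.* Put $v=u^*-\Pi u^*$ and $\varrho=\delta^{1/(b-m)}$. Extend $v$ boundedly to $C^b(\mathbb R^d)$. Let $x$ belong to the original set, and let $\pi$ be the Taylor polynomial of $v$ at $x$ of degree $\lfloor b\rfloor$. On the ball of radius $\varrho$ about $x$,

$$|D^\alpha(v-\pi)|\le C\varrho^{b-|\alpha|},\qquad|\alpha|\le m.$$

Since $v$ vanishes on the stencil, the polynomial $z\mapsto\pi(x+\varrho O_xz)$ is $O(\varrho^b)$ on $S$. By unisolvence, all its coefficients are $O(\varrho^b)$. Hence $|D^\alpha\pi|\le C\varrho^{b-|\alpha|}$ on the same ball, and so $|Jv|\le C\varrho^{b-m}=C\delta$ there. These balls cover $\mathcal M$. ∎

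We now prove the theorem. Write $D(u)=\|u-u^*\|_{H^l}$, and let $C_s$ be the constant of (A1) on $B_{r+1}$.

**Step 1. Linearization.** By (A3), we can choose $a$ with $m+d/2<a<(\sigma+l)/2$. Then $p:=2(\sigma-a)/(\sigma-l)$ lies in $(1,2)$. Sobolev embedding and (8) give

$$\|Je\|_\infty^2\le C\|e\|_{H^l}^p,\qquad e\in B_{2r+2}. \tag{11}$$

For $u,v,\tilde u\in B_{r+1}$, Taylor's formula in $z$ gives

$$\|\mathcal R(u)-\mathcal R(v)-A_{\tilde u}(u-v)\|_\infty\le C\bigl(\|J(u-v)\|_\infty^2+\|J(\tilde u-v)\|_\infty^2\bigr). \tag{12}$$

Taking $v=u^*$ and using (11), we get

$$\|\mathcal R(u)-y-A_{\tilde u}(u-u^*)\|_\infty\le C_2\bigl(D(u)^p+D(\tilde u)^p\bigr). \tag{13}$$

Next, apply (A1) to $\tilde u+\theta e$ and $\tilde u$, divide by $\theta$, and let $\theta\downarrow0$. By (12),

$$\|e\|_{H^l}\le C_s\|A_{\tilde u}e\|_\mu,\qquad \tilde u\in B_r,\ e\in\mathcal U. \tag{14}$$

**Step 2. A fixed set localizes the error.** We claim that for each $\eta>0$ there is a finite set $\mathcal Z(\eta)$ such that, with $\eta'=\eta/(4C_s)$ and for all $u,v\in B_{r+1}$,

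$$\max_{\mathcal Z(\eta)}|\mathcal R(u)-\mathcal R(v)|\le\eta'\quad\Longrightarrow\quad\|u-v\|_{H^l}\le\eta. \tag{15}$$

The set $JB_{r+1}$ is precompact in the supremum norm by the Arzelà–Ascoli theorem. On bounded sets, $F$ is Lipschitz in $z$ uniformly in $x$. Hence the differences $\xi=\mathcal R(u)-\mathcal R(v)$ have a finite $\eta'$-net $\{\xi_i\}$ in that norm.

Let $\mathcal Z(\eta)$ consist of points $x_i$ with $|\xi_i(x_i)|\ge\|\xi_i\|_\infty-\eta'$. If $\|\xi-\xi_i\|_\infty\le\eta'$, then $\|\xi\|_\infty\le|\xi(x_i)|+3\eta'$. Now (A1) gives (15).

Fix $\eta_0>0$ with $4C_2C_s\eta_0^{p-1}\le1/2$, and set $\mathcal X_0=\mathcal Z(\eta_0)$.

**Step 3. One stage.** Consider a stage with input $\tilde u\in B_r$ and level $\delta\le1$. Denote its selected points by $\mathcal X$, its collocation set by $\mathcal M$, and its output by $u^+$. Put $A=A_{\tilde u}$ and $n=N(\delta)$. This value of $n$ is allowed in the selection rule, and $|\mathcal M|\le(1+|S|)(6n+|\mathcal X_0|)\le Cn$.

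Write $|\xi|_{\mathcal X}^2=n^{-1}\sum_{x\in\mathcal X}\xi(x)^2$. Lemma B.1 and the inequality $\sum_{\mathcal M}\xi^2\le|\mathcal M|\,\|\xi\|_{\mathcal M}^2$ give

$$\|Ae\|_\mu\le\delta\|e\|_{\mathcal U}+|Ae|_{\mathcal X},\qquad |\xi|_{\mathcal X}\le C\|\xi\|_{\mathcal M},\qquad|\xi|_{\mathcal X}\le\sqrt6\,\|\xi\|_\infty. \tag{16}$$

The function inside the norm in (6) equals $A(u-u^*)+\zeta$, where $\zeta=\mathcal R(\tilde u)-y-A(\tilde u-u^*)$. By (13), $\|\zeta\|_\infty\le2C_2D(\tilde u)^p$. The function $\Pi u^*$ is a competitor in (6), so Lemma B.2 yields

$$\|A(u^+-u^*)\|_{\mathcal M}\le\|A(\Pi u^*-u^*)\|_{\mathcal M}+2\|\zeta\|_{\mathcal M}\le C\bigl(\delta+D(\tilde u)^p\bigr).$$

By (14) and (16), there is a constant $C_3\ge1$ such that

$$D(u^+)\le C_s\|A(u^+-u^*)\|_\mu\le C_3\bigl(\delta+D(\tilde u)^p\bigr). \tag{17}$$

**Step 4. All stages.** Fix $q\in(1,p)$ and $\delta_*\le\exp(-8)$ with $(2C_3)^p\delta_*^{p-q}\le1$. Put $\eta=\delta_*^q$. Let $\mathcal M_0$ be the completion of $\mathcal Z(\eta)$ at a fixed level so small that, by Lemma B.2, the interpolant of any $u^*\in B_r$ has residual at most $\eta'$ on $\mathcal M_0$.

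Then (15) gives $D(u_0)\le\delta_*^q$. The maximality of $L$ gives $\delta_*^q<\delta_0\le\delta_*$, so $D(u_0)\le2C_3\delta_0$. If $D(u_j)\le2C_3\delta_j$, then

$$D(u_j)^p\le(2C_3)^p\delta_*^{p-q}\delta_j^q\le\delta_{j+1},$$

and (17) gives $D(u_{j+1})\le2C_3\delta_{j+1}$. By induction,

$$D(u_{L-1})^p\le\delta,\qquad D(u_L)\le2C_3\delta. \tag{18}$$

Combining (13), (17) and (18), we obtain $E(u_L)\le C\delta$.

**Step 5. The nonlinear problem.** Take $\mathcal M=\mathcal M_L$ and $A=A_{u_{L-1}}$. Lemma B.2 and the Lipschitz continuity of $F$ give (7) for large $C_0$.

Let $u$ be admissible, and put $e=u-u^*$ and $\xi=\mathcal R(u)-y$. Since $\mathcal X_0\subset\mathcal M$,

$$\max_{\mathcal X_0}\xi^2\le|\mathcal M|\,\|\xi\|_{\mathcal M}^2\le C\delta^2N(\delta)\le C\Bigl(\delta^2+\sum_j\min\{\delta^2,w_j(r)^2\}\Bigr).$$

By (5) and dominated convergence, the right side tends to zero with $\delta$. Thus (15) gives $D(u)\le\eta_0$ for small $\delta$.

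Let $Z=\|\xi-Ae\|_\infty$. By (13) and (18), $Z\le C_2(D(u)^p+\delta)$. Using (16),

$$\|\xi\|_\mu\le\|Ae\|_\mu+Z\le C\delta+|\xi|_{\mathcal X}+(1+\sqrt6)Z\le C\delta+4C_2D(u)^p.$$

By (A1), the last term is at most $4C_2\eta_0^{p-1}C_s\|\xi\|_\mu\le\frac12\|\xi\|_\mu$. Hence $\|\xi\|_\mu\le C\delta$ and $E(u)\le C\delta$.

**Step 6. Counting points.** The total number of points is at most $C\sum_{j=1}^LN(\delta_j)$. For every integer $n\ge1$,

$$N(\delta)\le1+n+\delta^{-2}\sum_{j>n}w_j(r)^2.$$

In the algebraic case, $n=\lceil\delta^{-1/\gamma}\rceil$ gives $N(\delta)\le C\delta^{-1/\gamma}$. Since $\delta_{j+1}/\delta_j\le\delta_*^{q-1}<1$, the total is $O(\delta^{-1/\gamma})$. We take $\delta=CM^{-\gamma}$ with $C$ large.

In the second case, put $\Lambda=\log(1/\delta)$. The choice $n=\lceil C(\Lambda/\log\Lambda)^d\rceil$ with $C$ large makes the tail at most $\delta^2$. So $N(\delta)\le C(\Lambda/\log\Lambda)^d$. The function $\sqrt\Lambda/\log\Lambda$ increases for $\Lambda\ge8$, and therefore

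$$N(\delta_j)\le Cq^{(j-L)d/2}(\Lambda/\log\Lambda)^d.$$

The total is $O((\Lambda/\log\Lambda)^d)$. We take $\Lambda=c'M^{1/d}\log M$ with $c'$ small. ∎

## C. Proof of Theorem 4.4

Fix $v\in B_r$ and run the method with $u^*=v$. A data value at $x$ is determined by the $Q$ entries of $Ju^*(x)$. Thus all the answers in this run are determined by at most $QM$ continuous linear functionals.

Let $\lambda$ be the $(QM+1)$-st singular value of $A_v$; we may assume $\lambda>0$. The span of the first $QM+1$ right singular vectors contains a unit vector $e$ on which all these functionals vanish. It satisfies $\|A_ve\|_\mu\ge\lambda$.

For $0<\theta\le1$, the function $v+\theta e$ lies in $B_{r+1}$. By induction over the queries, it produces the same answers as $v$, and hence the same output. Since $p>1$ and $\|e\|_{H^l}\le C$, estimates (12), (11) and (14) give

$$\|\mathcal R(v+\theta e)-\mathcal R(v)-\theta A_ve\|_\mu\le C\theta^2\|e\|_{H^l}^p\le C_4\theta^2\|A_ve\|_\mu.$$

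With $\theta=\min\{1,1/(2C_4)\}$, the two right-hand sides $\mathcal R(v+\theta e)$ and $\mathcal R(v)$ are at distance at least $\theta\lambda/2$. The common output has residual at least $\theta\lambda/4$ for one of them. Taking the supremum over $v$ proves the bound.

The sequence $w_j(r)$ is nonincreasing. So $w_{QM+1}(r)=O(M^{-\gamma})$ implies $w_j(r)=O(j^{-\gamma})$, and Theorem 4.3 gives the last assertion. ∎

## D. Proof of Theorem 4.5

Place $\overline\Omega$ in the interior of a period cell of a torus $\mathbb T^d$. For a vector $\mathbf q$ of positive integers, let $H^{\mathbf q}$ be the periodic space with squared norm $\sum_{\alpha\le\mathbf q}\|D^\alpha v\|_{L^2}^2$.

Minimum-norm extension to $\mathbb R^d$, followed by multiplication with a cutoff, maps $\mathcal U$ boundedly into $H^{(\nu,\dots,\nu)}$. The Cauchy–Schwarz inequality for Fourier series embeds this space in $C^b$ for $b<\nu-1/2$. We may therefore use stencils with $b=m+1/4$. We also cut off the coefficients of the PDE in $x$ to make them periodic.

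**Step 1. Composition.** We claim that for smooth $\Phi$, the map $(v_1,\dots,v_K)\mapsto\Phi(\cdot,v_1,\dots,v_K)$ sends bounded subsets of $(H^{\mathbf q})^K$ to bounded subsets of $H^{\mathbf q}$.

For $\beta\le\mathbf q$, let $I(\beta)=\{i:\beta_i=q_i\}$. Apply the one-dimensional Sobolev inequality in each variable outside $I(\beta)$. For smooth $v$, this bounds $|D^\beta v|$ by a function of the variables in $I(\beta)$ alone, with $L^2$ norm at most $C\|v\|_{H^{\mathbf q}}$. In particular, $H^{\mathbf q}$ embeds in the continuous functions.

For $\alpha\le\mathbf q$, the derivative $D^\alpha$ of the composition is a finite sum of bounded functions times products $\prod_iD^{\beta^i}v_{k_i}$ with $\sum_i\beta^i\le\alpha$. The sets $I(\beta^i)$ are pairwise disjoint, because the entries of $\mathbf q$ are positive. Fubini's theorem then bounds each product in $L^2$. Density and weak compactness extend the claim to nonsmooth $v_i$.

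**Step 2. A Hilbert space of residuals.** Put $\gamma=\nu-m\ge1$ and $\mathbf q_0=(\gamma+1,\dots,\gamma+1)$. For $1\le j\le d$, obtain $\mathbf q_j$ from $\mathbf q_0$ by lowering the $j$-th entry to $\gamma$. On $\mathcal H=H^{\mathbf q_0}\times\dots\times H^{\mathbf q_d}$, define

$$A(v_0,\dots,v_d)=\begin{cases}v_1+\dots+v_d&\text{in }\Omega,\\ \mathbf 1_\Gamma v_0&\text{on }\partial\Omega.\end{cases}$$

Point evaluations are uniformly bounded on $\mathcal H$, so the selection rule applies to $A$.

For $u\in B_{r+1}$, the entries of $J'u$ are bounded in $H^{\mathbf q_0}$. If $|\alpha|=m$, at most one entry of $\alpha$ equals $m$, so $D^\alpha u$ is bounded in some $H^{\mathbf q_j}$ with $j\ge1$. Applying Step 1 to each term of the PDE, we find $\mathbf v(u)\in\mathcal H$ such that

$$\mathcal R(u)=A\mathbf v(u)\ \text{ pointwise},\qquad\|\mathbf v(u)\|_{\mathcal H}\le C. \tag{19}$$

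**Step 3. Singular values.** The trace theorem gives

$$\|A\mathbf v\|_\mu^2\le C\Bigl(\|v_0\|_{H^1(\mathbb T^d)}^2+\sum_{j=1}^d\|v_j\|_{L^2(\mathbb T^d)}^2\Bigr).$$

The embeddings $H^{\mathbf q_0}\to H^1$ and $H^{\mathbf q_j}\to L^2$ are diagonal in the Fourier basis. Their entries at $\mathbf n\in\mathbb Z^d$ are at most $C/\chi(\mathbf n)$, where

$$\chi(\mathbf n)=\min_j\ (1+|n_j|)^\gamma\prod_{i\ne j}(1+|n_i|)^{\gamma+1}.$$

Counting the values of $n_j$ first gives

$$\#\{\mathbf n:\chi(\mathbf n)\le\Lambda\}\le2d\,\Lambda^{1/\gamma}\Bigl(\sum_{n\in\mathbb Z}(1+|n|)^{-1-1/\gamma}\Bigr)^{d-1}\le C\Lambda^{1/\gamma}. \tag{20}$$

Hence the singular values of $A$ are $O(j^{-\gamma})$. As in Step 6 of Appendix B, the selection rule can be run with $n\le C\delta^{-1/\gamma}$.

**Step 4. Error bound.** Complete the selected set at level $\delta$. If $\delta=CM^{-\gamma}$ with $C$ large, the resulting set $\mathcal M$ has at most $M$ points. It does not depend on the coefficients or the data. Lemma B.2 gives (7) for large $C_0$.

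For admissible $u$, apply Lemma B.1 to $\mathbf v(u)-\mathbf v(u^*)$. By (19) and $|\mathcal M|\le6(1+|S|)n$,

$$\|\mathcal R(u)-y\|_\mu^2\le C\delta^2+\frac{|\mathcal M|}{n}\|\mathcal R(u)-y\|_{\mathcal M}^2\le C\delta^2.$$

Condition (A1) then bounds $\|u-u^*\|_{H^l}$. ∎

## E. Proof of Proposition 4.6

The objective of (3) is continuous and coercive on $V_{\mathcal M}$, so it has a minimizer. By (7), its value at $\Pi u^*$ is at most $r^2+1$. At any minimizer, each of its two terms is therefore at most $(r+1)^2$. Thus every minimizer is admissible, and the preceding proofs apply. ∎

## F. Proof of Corollary 6.1

**Step 1. Upper bounds.** By (5) and Theorem 4.3, it suffices to bound $a_j$. In case 1, periodic extension and Fourier truncation give $a_j\le Cj^{-(\nu-m)/d}$. The exponent exceeds $1/2$ by (A3).

In case 2, the embedding $H^{(\nu,\dots,\nu)}\to H^m(\mathbb T^d)$ has diagonal entries at most $C/\chi(\mathbf n)$, because $\nu\ge\gamma+1$. So (20) gives $a_j\le Cj^{-(\nu-m)}$.

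In case 3, write $\kappa(x,x')=\prod_i\exp(-(x_i-x_i')^2/(2\ell_i^2))$ and extend $u$ to $\mathbb R^d$ with the same norm. Then

$$|D^\alpha u(x)|^2\le\|u\|_{\mathcal U}^2\prod_i(2\alpha_i-1)!!\,\ell_i^{-2\alpha_i}\le C^{|\alpha|}\,|\alpha|!\,\|u\|_{\mathcal U}^2.$$

Taylor expansion of degree $n+m-1$ is an operator of rank $O(n^d)$. Its error in $C^m(\overline\Omega)$ is at most $C^{n+m}\sqrt{(n+m)!}\,\|u\|_{\mathcal U}/n!$. Hence $a_j\le C\exp(-cj^{1/d}\log j)$.

**Step 2. Lower bounds for Matérn kernels.** Run the method on zero data, and fix a closed axis-parallel cube $K\subset\Omega$. We construct a smooth $f\ge0$, supported in $K$, that vanishes at all queried points. Let $u$ solve $-\Delta u=f$ with zero boundary values.

Let $\psi_0$ solve $-\Delta\psi_0=1$ with zero boundary values. It is positive on $K$, so $\int u=\int f\psi_0\ge c\int f$. If $\|u\|_{\mathcal U}\le C$, the two solutions $\pm ru/C$ lie in $B_r$ and produce the same output. The worst-case $L^2$ error is then at least $c\int f$.

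In case 1, divide $K$ into $n^d$ equal cubes, where $n=\lceil(2M)^{1/d}\rceil$. At least half of them have no query in their interior. Put a rescaled bump of height $n^{-(\nu-2)}$ in each of these. Then $\|f\|_{H^{\nu-2}}\le C$ and $\int f\ge cn^{-(\nu-2)}$. Elliptic regularity bounds $\|u\|_{H^\nu}$.

In case 2, divide only the first edge of $K$, into $n=2M$ intervals. At least half of them contain no first coordinate of a query in their interior. Let $\phi$ be the sum of rescaled bumps of height $n^{-(\nu-2)}$ on these intervals. Put $f=\phi(x_1)\psi(x_2,\dots,x_d)$ with a fixed bump $\psi$. Again $\|\phi\|_{H^{\nu-2}}\le C$ and $\int f\ge cn^{-(\nu-2)}$.

It remains to bound $\|u\|_{\mathcal U}$ in case 2. Let $U$ be the Newtonian potential of $f$. For each $\beta$ with $\beta_1=0$, the function $D^\beta U$ is the potential of $\phi D^\beta\psi$, and so it is bounded in $H^\nu$ on every fixed ball. Thus all derivatives $D^\alpha U$ with $\alpha\le(\nu,\dots,\nu)$ are bounded in $L^2_{\rm loc}$. A cutoff gives $\|U\|_{\mathcal U}\le C$.

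Since $K$ is away from $\partial\Omega$, each derivative of $U$ is bounded near the boundary, uniformly in $n$. The harmonic function $u-U$ is therefore bounded in $H^{d\nu}(\Omega)$, which embeds in $\mathcal U$. This proves the bound.

**Step 3. Lower bound for the SE kernel.** Put $G(x)=\prod_i\exp(-x_i^2/(2\ell_i^2))$ and $\phi_\alpha=G\prod_i(x_i/\ell_i)^{\alpha_i}/\sqrt{\alpha!}$. Since $\kappa(x,x')=\sum_\alpha\phi_\alpha(x)\phi_\alpha(x')$, each $\phi_\alpha$ has norm at most one. For a polynomial $\pi=\sum c_\alpha x^\alpha$ of degree at most $n\ge1$, it follows that

$$\|G\pi\|_{\mathcal U}\le C^n\sqrt{n!}\sum_\alpha|c_\alpha|\le C^n\sqrt{n!}\,\|G\pi\|_{L^2(K)},$$

with a larger $C$ in the last term. The second inequality comes from expanding $\pi$ in orthonormal Legendre polynomials on $K$, whose coefficients grow at most exponentially in the degree.

Run the method with $u^*=0$, and take the least $n$ with $\binom{n+d}{d}>QM$. Some function $u=G\pi$ of norm $r$ has $Ju=0$ at all queried points. The method cannot distinguish $u$ from $0$, while $\|u\|_{L^2}\ge r\exp(-CM^{1/d}\log M)$. ∎

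## G. Limitation and Discussion

Our bounds count collocation points and basis functions, not arithmetic operations. The selection rule requires integrals involving the kernel and the linearized operator. The stages require a bound $r$ on $\|u^*\|_{\mathcal U}$ and constants that depend on the equation. Small stencils can make the kernel matrix poorly conditioned, and we assume exact arithmetic. We report no numerical experiments.

The selected points do not form a full grid, so the Kronecker computation of Xu et al. does not apply to them. Leaving the grid is necessary for the dimension-free rate. If the interior points have only $M^{1/d}$ distinct first coordinates, case 2 in Step 2 of Appendix F works with $n=\lceil2M^{1/d}\rceil$. Every method then has worst-case error at least $cM^{-(\nu-2)/d}$ for Poisson's equation.

Finally, Theorem 4.4 concerns the residual and deterministic methods. For the solution error, we have proved optimality only in the cases of Corollary 6.1. We do not know whether the stages, or the condition $\sigma>2m+d-l$, can be removed for a general kernel.
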